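# Limits on the Strength of Tractable Relaxations of Bilinear Functions with Positive Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** For a bilinear function with positive coefficients, Luedtke, Namazifar and Linderoth bounded the gap of the McCormick relaxation by $\kappa_\chi=2-1/\lceil\chi/2\rceil$ times the gap between the concave and convex envelopes, where $\chi$ is the coloring number of the underlying graph. We ask whether any tractable relaxation has a smaller worst-case ratio on these functions. For $\chi=3$ and $\chi=4$, we show that no polynomial-time method guarantees a constant ratio below $\kappa_\chi=3/2$ unless P = NP. The bound available from Max-Cut is about $1.138$. For relaxations that depend only on the graph we also give unconditional bounds: at polynomial size, semidefinite relaxations cannot improve $3/2$, and linear relaxations cannot improve $\kappa_\chi$ for any $\chi\ge3$. In the other direction, we prove that adding the standard semidefinite constraint gives a ratio below $1.869$ on every graph, which improves $\kappa_\chi$ for all $\chi\ge15$.

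**Keywords** Global optimization · Bilinear function · McCormick relaxation · Hardness of approximation

## 1 Introduction

A global optimization solver cannot usually afford the envelopes of a nonconvex function, so it matters how close an affordable relaxation can come to them. We study this question for bilinear functions
$$b(x)=\sum_{(i,j)\in E}a_{ij}x_ix_j,\qquad a_{ij}\ge0,\tag{1}$$
where $G=(N,E)$ is a graph and $x\in H=[0,1]^N$. Other boxes reduce to $H$ by rescaling the variables. **All coefficients in this paper are nonnegative.**

Let $\operatorname{chgap}[b](x)=\operatorname{cav}[b](x)-\operatorname{vex}[b](x)$ be the difference between the concave and convex envelopes of $b$ over $H$. The McCormick relaxation [17] replaces each product by a variable $y_{ij}$ subject to
$$\max\{0,x_i+x_j-1\}\le y_{ij}\le\min\{x_i,x_j\}.\tag{2}$$
Let $\operatorname{mcgap}[b](x)$ be the length of the range of $\sum a_{ij}y_{ij}$ under (2). Luedtke, Namazifar and Linderoth [16, Theorem 6] proved that if $G$ is $\chi$-colorable, then
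$$\operatorname{mcgap}[b](x)\le\kappa_\chi\operatorname{chgap}[b](x)\quad\forall x\in H,\qquad \kappa_\chi=2-\frac1{\lceil\chi/2\rceil}.\tag{3}$$
They proposed looking for relaxations of manageable size that recover part of this loss, for instance by convexifying small groups of variables as in [3].

A natural candidate is the relaxation $\mathrm{SDP}(G)$; see, e.g., [1]. It imposes (2) on the edges and requires a symmetric matrix $Y$ with
$$Y\succeq xx^{\mathsf T},\qquad Y_{ii}=x_i\ \ (i\in N),\qquad Y_{ij}=y_{ij}\ \ ((i,j)\in E).\tag{4}$$
Watanabe et al. [20] study the graphs on which a semidefinite constraint tightens (2) at all. Boland et al. [4] determined the order of the worst McCormick ratio when coefficients of both signs are allowed.

The closest earlier lower bounds for arbitrary relaxations of (1) come from Max-Cut. At a $\{0,1/2,1\}$-valued point, $2\operatorname{chgap}$ is the maximum weight of a cut in the subgraph induced by the fractional coordinates. Ratios below $17/16$ are therefore NP-hard to guarantee [11]. Under the Unique Games Conjecture the threshold is $1/0.8785\ldots\approx1.138$ [12], even for 3-colorable graphs [8], and a recent preprint [18] removes the conjecture for general graphs. Austrin and Stanković [2] obtained the conditional bound $1/0.858\approx1.17$ for the related problem with a cardinality constraint. By the theorem of Goemans and Williamson [9], $\mathrm{SDP}(G)$ has ratio below $1.139$ at all half-integral points. These points are the worst case for the McCormick relaxation [16], so one might expect a similar ratio throughout $H$.

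In §2 we show that this expectation is false. On 3-colorable graphs, no polynomial-time method guarantees a constant ratio below $3/2$ unless P = NP (Theorem 2). Neither does any polynomial-size semidefinite relaxation that depends only on the graph (Theorem 5). Since $\kappa_3=\kappa_4=3/2$, the inequalities (2) already give the best possible guarantee in these cases. The hard points have some coordinates close to $0$ or $1$.

In §3 we turn to general graphs. Polynomial-size linear relaxations that depend only on the graph cannot improve (3) for any $\chi\ge3$ (Theorem 7); this is a short deduction from [13]. However, $\mathrm{SDP}(G)$ has ratio below $1.869$ for every $G$ (Theorem 8). To our knowledge, this is the first tractable relaxation of (1) with a ratio bounded away from $2$ over all graphs and all points. In §4 we describe what remains open.

*Notation:* A *relaxation for $G$* is a convex set $R\subseteq\mathbb R^N\times\mathbb R^E$ containing $(x,(x_ix_j)_{(i,j)\in E})$ for every binary $x$. Thus $R$ may depend on $G$ but not on $a$. We let $\operatorname{gap}_R[b](x)$ be the length of the range of $\sum a_{ij}y_{ij}$ over $\{y\mid(x,y)\in R\}$. We say $R$ *has ratio $K$* if $\operatorname{gap}_R[b](x)\le K\operatorname{chgap}[b](x)$ for all $a\ge0$ and $x\in H$. It is *linear of size $M$* if it is a projection of a polyhedron with $M$ inequalities. It is *semidefinite of size $M$* if it is a linear image of an affine slice of the cone of $M\times M$ positive semidefinite matrices. We write $T_{\chi,n}$ for the complete $\chi$-partite graph with classes of size $n$, and set $[n]=\{1,\dots,n\}$ and $p_i=\min\{x_i,1-x_i\}$.

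## 2 Graphs with coloring number three

### 2.1 Preliminaries

We first express the gaps in probabilistic terms. Define
$$\Delta_{ij}(x,y)=\min\{x_i,x_j\}-y_{ij},\qquad D_b(x,y)=\sum_{(i,j)\in E}a_{ij}\Delta_{ij}(x,y).$$
A *realization* of $x\in H$ is a random binary vector $X$ with $\mathbb EX=x$. We put $y^X_{ij}=\mathbb E[X_iX_j]$ and write $\Delta_{ij}(X)$ and $D_b(X)$ for the values at $(x,y^X)$. Then
$$\Delta_{ij}(X)=\Pr(X_i=1,\ X_j=0)\quad\text{whenever }x_i\le x_j.\tag{5}$$

**Lemma 1** *Let $x\in H$.*

1. *$\operatorname{chgap}[b](x)=\max_XD_b(X)$, where $X$ ranges over the realizations of $x$.*
2. *$\operatorname{mcgap}[b](x)=\sum a_{ij}\min\{p_i,p_j\}$.*
3. *Every relaxation $R$ contains all the points $(x,y^X)$, and $D_b(x,y)\le\operatorname{gap}_R[b](x)$ for all $(x,y)\in R$.*

*Proof* The envelopes at $x$ are the maximum and minimum of $\mathbb E\,b(X)$ over realizations [19]. Always $\Delta_{ij}(X)\ge0$, and equality holds on every edge for $X_i=\mathbf 1[\xi\le x_i]$ with $\xi$ uniform on $[0,1]$. Hence $\operatorname{cav}[b](x)=\sum a_{ij}\min\{x_i,x_j\}$, which gives the first claim. The interval (2) has length $\min\{p_i,p_j\}$, which gives the second. By convexity $R$ contains each $(x,y^X)$, including one with $D_b=0$, and the third claim follows. □

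Our source of hard instances is a theorem of Chan. Let $k\ge3$ be such that $k+1$ is a power of two. Let $C\subseteq\{\pm1\}^k$ be the Hadamard code: its coordinates are indexed by the nonzero vectors $j$ of a binary vector space with $k+1$ elements, and its words are $((-1)^{\alpha\cdot j})_j$ for $\alpha$ in that space. It is a group under coordinatewise multiplication, and the coordinates of a uniform word are unbiased and pairwise independent. Put
$$\epsilon=\frac1{|C|}=\frac1{k+1},\qquad\theta=\frac{|C|}{2^k}.$$

A *constraint* on a finite set $V$ is a tuple $t=(v_1,\dots,v_k;s)\in V^k\times\{\pm1\}^k$. An *assignment* is a vector $z\in\{\pm1\}^{[k]\times V}$, so each of the $k$ positions has its own copy of $V$. It satisfies $t$ if
$$z[t]:=(s_jz_{j,v_j})_{j\in[k]}\in C.$$
An *instance* $I$ is a list of $m$ constraints. We let $\operatorname{val}_I(z)$ be the fraction satisfied by $z$, and $\operatorname{opt}(I)=\max_z\operatorname{val}_I(z)$.

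**Theorem 1 ([5])** *For fixed $k$ as above and fixed $\eta>0$, it is NP-hard to distinguish $\operatorname{opt}(I)\ge1-\eta$ from $\operatorname{opt}(I)\le\theta+\eta$.*

This is the main theorem of [5] for the subgroup $C$, in the $k$-player form in which it is proved there. Weights on constraints can be replaced by repetitions at an arbitrarily small loss.

### 2.2 Polynomial-time bounds

We associate a bilinear function with an instance $I$. It has a variable $w_{j,v,\sigma}$ for each $j\in[k]$, $v\in V$ and $\sigma\in\{\pm1\}$. It also has two variables $u_{tc},u'_{tc}$ for each entry $t=(v_1,\dots,v_k;s)$ of the list and each $c\in C$. Define
$$P_{tc}=\frac1k\sum_{j=1}^kw_{j,v_j,s_jc_j},\qquad Q_{tc}=\frac1k\sum_{j=1}^kw_{j,v_j,-s_jc_j},$$
$$b_I=\frac1m\sum_{t\in I}\sum_{c\in C}\bigl(u_{tc}u'_{tc}+u_{tc}Q_{tc}+u'_{tc}P_{tc}\bigr).$$
The three kinds of variables form a 3-coloring. Let $\hat x$ be the point with
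$$w_{j,v,\sigma}=\tfrac12,\qquad u_{tc}=\epsilon,\qquad u'_{tc}=1-\epsilon.$$
By Lemma 1, $\operatorname{mcgap}[b_I](\hat x)=3$. For a realization $X=(W,U,U')$ of $\hat x$, put $Z_{tc}=1-U'_{tc}$ and evaluate $P_{tc},Q_{tc}$ at $W$. Then (5) gives
$$D_{b_I}(X)=\frac1m\sum_{t,c}\mathbb E\bigl[U_{tc}Z_{tc}+U_{tc}(1-Q_{tc})+Z_{tc}P_{tc}\bigr].\tag{6}$$

The first term rewards making the rare events $U_{tc}=1$ and $Z_{tc}=1$ coincide. When they do, the other two terms reward $P_{tc}-Q_{tc}$, so positive coefficients test a signed pattern. The use of a sparse set of variables to select conjunctions of literals goes back to Feige [7].

**Lemma 2** *For every assignment $z$ there is a realization $X^z$ of $\hat x$ under which the terms of each constraint $t$ in (6) sum to $3$ if $z$ satisfies $t$, and to $2$ otherwise. Thus $D_{b_I}(X^z)=2+\operatorname{val}_I(z)$.*

*Proof* Choose $g,h\in C$ uniformly and independently, and set $W_{j,v,\sigma}=\mathbf 1[g_jz_{jv}=\sigma]$. Let $c(t)=g\,z[t]$ if $z$ satisfies $t$, and $c(t)=h$ otherwise. Set $U_{tc}=Z_{tc}=\mathbf 1[c=c(t)]$. Each $g_j$ is unbiased and each $c(t)$ is uniform on $C$, so this is a realization of $\hat x$.

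Only $c=c(t)$ contributes for the constraint $t$. If $t$ is satisfied, then $s_jc(t)_j=g_jz_{j,v_j}$ for all $j$. Hence $P_{t,c(t)}=1$ and $Q_{t,c(t)}=0$, and the contribution is $3$. Otherwise $c(t)$ is independent of $W$, and the contribution is $1+\frac12+\frac12$. □

**Lemma 3** *If $\operatorname{opt}(I)\le2\theta$, then $\operatorname{chgap}[b_I](\hat x)\le2+(8/k)^{1/4}$.*

*Proof* For $U,Z\in\{0,1\}$ and $P,Q\in[0,1]$, checking the four values of $(U,Z)$ shows that
$$UZ+U(1-Q)+ZP\le U+Z+U|P-Q|.$$
Every realization of $\hat x$ has $\frac1m\sum_{t,c}\mathbb EU_{tc}=\frac1m\sum_{t,c}\mathbb EZ_{tc}=1$. By (6) and Hölder's inequality,
$$D_{b_I}(X)\le2+\frac1m\sum_{t,c}\mathbb E\bigl[U_{tc}|P_{tc}-Q_{tc}|\bigr]\le2+\Bigl(\mathbb E\,\frac1m\sum_{t,c}(P_{tc}-Q_{tc})^4\Bigr)^{1/4}.\tag{7}$$

We bound the last sum for each fixed $W$. Put $\zeta_{jv}=W_{j,v,+1}-W_{j,v,-1}\in[-1,1]$, so that $P_{tc}-Q_{tc}=\langle c,\zeta[t]\rangle/k$. The sum equals
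$$\Psi(\zeta)=\frac1m\sum_t\psi(\zeta[t]),\qquad\text{where }\psi(r)=\sum_{c\in C}\frac{\langle c,r\rangle^4}{k^4}.$$
Since $\Psi$ is convex, its maximum over the cube is attained at an assignment $z$.

The function $\psi$ is constant on each of the $1/\theta$ cosets $gC$ of $C$ in $\{\pm1\}^k$. The fraction of constraints with $z[t]\in gC$ is the value of the assignment $(g_jz_{jv})_{j,v}$, and so is at most $2\theta$. Taking $r$ uniform on $\{\pm1\}^k$, we obtain
$$\Psi(z)\le2\,\mathbb E\,\psi(r)=\frac{2(k+1)(3k^2-2k)}{k^4}\le\frac8k.$$
Now apply (7) and Lemma 1. □

We can now state the main result.

**Theorem 2** *Fix $\delta\in(0,1/2)$. Given a bilinear function $b$ with positive coefficients, a 3-coloring of its graph, and a rational $x\in H$ with $\operatorname{mcgap}[b](x)=3$, it is NP-hard to distinguish*
$$\operatorname{chgap}[b](x)\ge3-\delta\qquad\text{from}\qquad\operatorname{chgap}[b](x)\le2+\delta.$$
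*Consequently, if $K<3/2$ and $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm returns, for every such input, an interval that contains $[\operatorname{vex}[b](x),\operatorname{cav}[b](x)]$ and has length at most $K\operatorname{chgap}[b](x)$.*

*Proof* Choose $k$ with $(8/k)^{1/4}\le\delta$, and apply Theorem 1 with $\eta=\min\{\delta,\theta\}$. The pair $(b_I,\hat x)$ can be built in polynomial time. If $\operatorname{opt}(I)\ge1-\eta$, its convex hull gap is at least $3-\delta$ by Lemma 2. If $\operatorname{opt}(I)\le\theta+\eta$, the gap is at most $2+\delta$ by Lemma 3.

For the last claim, choose $\delta$ with $K(2+\delta)<3-\delta$. The length of the returned interval then separates the two cases. □

The last claim allows the method to depend on both $b$ and $x$. The threshold $3/2$ also holds when all coefficients equal one. To see this, replace each $u_{tc}$ and $u'_{tc}$ by the average of $k$ new variables with the same value at $\hat x$, and multiply by $mk^2$. Realizations pass between the two functions by copying a variable or by selecting one of its copies independently at random. Hence the envelopes at $\hat x$ are merely scaled.

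### 2.3 Semidefinite relaxations of polynomial size

For semidefinite relaxations we can drop the assumption $\mathrm P\ne\mathrm{NP}$, using two existing results. For $z\in\{\pm1\}^V$, let $\tilde z$ be the assignment with $\tilde z_{jv}=z_v$. In a *random instance*, the constraints are independent, and each consists of a uniform tuple of distinct elements and uniform signs.

**Theorem 3 ([14, Theorem 1.1], for the predicate $C$)** *Fix $k$, $\delta>0$, an even integer $d$, and a sufficiently large integer $\tau$. Let $I$ be a random instance with $\tau\ell$ constraints on $[\ell]$. With probability tending to one as $\ell\to\infty$, the function $1-\delta-\operatorname{val}_I(\tilde z)$ on $\{\pm1\}^\ell$ is not a sum of squares of polynomials of degree at most $d/2$.*

The *psd rank* of a nonnegative matrix is the least $M$ such that its entries have the form $\operatorname{Tr}(A_iB_j)$ for $M\times M$ positive semidefinite matrices $A_i,B_j$.

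**Theorem 4 ([15, Theorem 1.8])** *Let $d$ be even, and suppose $f:\{\pm1\}^\ell\to\mathbb R_+$ is not a sum of squares of polynomials of degree at most $d/2$. There is $c>0$ such that for all $q\ge2\ell$, the matrix $(f(z_S))$, indexed by the $\ell$-subsets $S\subseteq[q]$ and by $z\in\{\pm1\}^q$, has psd rank at least $c(q/\log q)^{d/4}$.*

We also need one direction of the factorization theorem of [10]. A proof of the form used here is in the appendix.

**Lemma 4** *Let $R$ be semidefinite of size $M$. If the affine functions $L_i$ are nonnegative on $R$ and the points $y^j$ lie in $R$, then the matrix $(L_i(y^j))$ has psd rank at most $M+1$.*

**Theorem 5** *Fix $K<3/2$ and $e>0$. For all sufficiently large $n$, every semidefinite relaxation for $T_{3,n}$ with ratio $K$ has size greater than $n^e$.*

*Proof* Choose $\delta\in(0,1/2)$ and $k$ such that $K(2+(8/k)^{1/4})\le3-\delta$ and $\theta\le1/4$. Fix an even $d>4ke$ and a large integer $\tau\ge k/\theta^2$.

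Take a random instance with $\tau\ell$ constraints on $[\ell]$. A fixed assignment satisfies each constraint independently with probability $\theta$. Hoeffding's inequality and a union bound give
$$\Pr(\operatorname{opt}(I)>2\theta)\le2^{k\ell}\exp(-2\theta^2\tau\ell)\to0.$$
Since $k\ge3$, the probability of a repeated constraint also tends to zero. By Theorem 3 we can therefore fix $\ell$ and an instance $I$ without repetitions such that $\operatorname{opt}(I)\le2\theta$ and
$$f(z)=1-\delta-\operatorname{val}_I(\tilde z)\ge0$$
satisfies the hypothesis of Theorem 4.

Let $q$ be the largest integer with $(k+1)(2q)^k\le n$, and let $I^*$ list every constraint on $[q]$ once. The three kinds of variables of $b_{I^*}$ fit into the three classes of $T_{3,n}$. We set all unused coordinates to zero, both in $\hat x$ and in its realizations. For an $\ell$-subset $S\subseteq[q]$, the order-preserving copy of $I$ on $S$ is a sublist of $I^*$. It defines a function $b_S$ on $T_{3,n}$ that is a copy of $b_I$.

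Let $R$ have size $M$ and ratio $K$. The set $\hat R=\{y\mid(\hat x,y)\in R\}$ is also semidefinite of size $M$. By Lemmas 1 and 3, the affine function
$$L_S(y)=3-\delta-D_{b_S}(\hat x,y)$$
is nonnegative on $\hat R$.

For $z\in\{\pm1\}^q$, apply Lemma 2 to $I^*$ and $\tilde z$. This gives a point $y^z\in\hat R$ that does not depend on $S$, and
$$L_S(y^z)=3-\delta-\bigl(2+\operatorname{val}_I(\widetilde{z_S})\bigr)=f(z_S).$$
Lemma 4 and Theorem 4 yield $M+1\ge c(q/\log q)^{d/4}$. Since $q=\Theta(n^{1/k})$ and $d>4ke$, the result follows. □

### 2.4 A worst-case example

For $\mathrm{SDP}(G)$ itself, the construction gives an example that needs none of Theorems 1, 3 and 4.

*Example 1* Let $V=\{v\}$, and let $I$ have one constraint for each $s\in\{\pm1\}^k$. Every assignment has value $\theta$, so $\operatorname{chgap}[b_I](\hat x)\le2+(8/k)^{1/4}$. Take orthonormal vectors $e_0,\dots,e_k$ and assign vectors to the variables by
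$$\mathbf w_{j,v,\sigma}=\tfrac12(e_0+\sigma e_j),\qquad\mathbf u_{tc}=\epsilon\Bigl(e_0+\sum_js_jc_je_j\Bigr),\qquad\mathbf u'_{tc}=e_0-\mathbf u_{tc}.$$
For each vector, both its squared length and its inner product with $e_0$ equal the corresponding coordinate of $\hat x$. The Gram matrix therefore satisfies (4). Its entries on the three kinds of edges are $0$, $0$ and $\frac12-\epsilon$, which are the lower bounds in (2). Thus the gap of $\mathrm{SDP}(G)$ at $\hat x$ equals the McCormick gap $3$, and its ratio to the convex hull gap tends to $3/2$ as $k\to\infty$.

## 3 General graphs

### 3.1 Linear relaxations

In this section edge weights are nonnegative and sum to one. A linear relaxation of Max-Cut on $[n]$ consists of a polyhedron, a point in it for each cut, and an affine objective for each graph. The objective must take the weight of each cut at the corresponding point. Its size is the number of inequalities. The following result builds on [6].

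**Theorem 6 ([13, Corollary 1.3])** *For every $K'<2$ there is $c>0$ such that, for large $n$, every linear relaxation of Max-Cut on $[n]$ with integrality gap at most $K'$ has size at least $2^{n^c}$.*

For a weighted graph $F$ on $[n]$, let $F^\chi$ be its tensor product with the complete graph on $[\chi]$. That is, the weight of each edge $uv$ is split equally among the edges $\{(u,c),(v,c')\}$ with $c\ne c'$. This is a subgraph of $T_{\chi,n}$. The next lemma is proved in the appendix.

**Lemma 5** *If $\operatorname{maxcut}(F)\le\frac12+\eta$, then $\operatorname{maxcut}(F^\chi)\le1/\kappa_\chi+2\eta$.*

**Theorem 7** *Fix $\chi\ge3$ and $K<\kappa_\chi$. There is $c>0$ such that, for large $n$, every linear relaxation for $T_{\chi,n}$ with ratio $K$ has size at least $2^{n^c}$.*

*Proof* Choose $\eta>0$ with $K(1/\kappa_\chi+2\eta)\le1-\eta$. Let $R$ have size $M$ and ratio $K$, let $\bar x=(\frac12,\dots,\frac12)$, and let $b_F$ have the weights of $F^\chi$ as coefficients. Consider
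$$\max\bigl\{2D_{b_F}(\bar x,y)\ \big|\ (\bar x,y)\in R,\ 0\le y\le\tfrac12\bigr\}.\tag{8}$$

Every realization of $\bar x$ has $2\Delta_{ij}(X)=\Pr(X_i\ne X_j)$. Given $S\subseteq[n]$, let $X$ be the indicator of $S\times[\chi]$ or of its complement, each with probability $1/2$. The objective at $y^X$ is then the weight of the cut $S$ in $F$. So (8) is a linear relaxation of Max-Cut of size $M+O(n^2)$.

The same identity gives $2\operatorname{chgap}[b_F](\bar x)\le\operatorname{maxcut}(F^\chi)$. By Lemmas 1 and 5, the value of (8) is at most $1-\eta$ whenever $\operatorname{maxcut}(F)\le\frac12+\eta$. It is always at most $1$, and always $\operatorname{maxcut}(F)\ge\frac12$. The integrality gap is therefore at most $\max\{2-2\eta,\ 2/(1+2\eta)\}<2$, and Theorem 6 applies. □

### 3.2 An approximation result for the semidefinite relaxation

We now show that Theorems 2 and 5 do not extend, with $\kappa_\chi$ in place of $3/2$, to all coloring numbers. We mix two realizations whose errors are controlled, in opposite directions, by the same parameter of an edge.

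#### 3.2.1 Preliminaries

If $x_i\in\{0,1\}$, then (2) forces $\Delta_{ij}=0$ on every edge at $i$. We fix $X_i=x_i$ for these variables and assume from now on that all $p_i>0$.

Let $\sigma_i=1$ if $x_i\le\frac12$ and $\sigma_i=0$ otherwise, so that a realization has $\Pr(X_i=\sigma_i)=p_i$. Let $o_i=p_i/(1-p_i)\in(0,1]$. We label the ends of each edge so that $p_i\le p_j$. Then (5) becomes
$$\Delta_{ij}(X)=\Pr(X_i=\sigma_i,\ X_j\ne\sigma_i).\tag{9}$$
The parameter of the edge is
$$\gamma_{ij}=\begin{cases}\sqrt{o_i/o_j}&\text{if }\sigma_i\ne\sigma_j,\\ \sqrt{o_io_j}&\text{if }\sigma_i=\sigma_j.\end{cases}$$

The first realization is good when $\gamma_{ij}$ is large. As in [16] it is built from a cut, which we choose by the hyperplane rounding of [9].

**Lemma 6** *For every $(x,y)\in\mathrm{SDP}(G)$ there is a realization $X$ of $x$ such that, on every edge,*
$$\Delta_{ij}(X)\ge\Bigl(\frac12+\frac{\gamma_{ij}}\pi\Bigr)\Delta_{ij}(x,y).$$

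*Proof* Let $g$ be a centered Gaussian vector with covariance $Y-xx^{\mathsf T}$, and let $\xi$ be uniform on $[0,1]$ and independent of $g$. Set $X_i=\mathbf 1[\xi\le x_i]$ if $g_i>0$, and $X_i=\mathbf 1[\xi\ge1-x_i]$ otherwise. Conditional on $g$, the mean of $X_iX_j$ is the upper bound in (2) if $g_i$ and $g_j$ have the same sign, and the lower bound otherwise. Hence
$$\frac{\Delta_{ij}(X)}{p_i}=\frac12+\frac{\arcsin\rho}\pi,\tag{10}$$
where $-\rho$ is the correlation of $g_i$ and $g_j$.

Write $\gamma=\gamma_{ij}$, $\beta=\frac12+\gamma/\pi$ and $\nu=\Delta_{ij}(x,y)/p_i\in[0,1]$. Let $\nu_0=(\min\{x_i,x_j\}-x_ix_j)/p_i$. Applying (9) to independent variables shows that $\nu_0=p_j$ if $\sigma_i\ne\sigma_j$, and $\nu_0=1-p_j$ otherwise. In both cases,
$$\rho=\frac{p_i(\nu-\nu_0)}{\sqrt{p_i(1-p_i)p_j(1-p_j)}}=\gamma\,\frac{\nu-\nu_0}{1-\nu_0},\qquad\gamma\le\frac{1-\nu_0}{\nu_0},$$
where the inequality uses $o_i\le o_j\le1$. In particular, $\nu_0\beta\le\nu_0/2+(1-\nu_0)/\pi\le\frac12$.

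If $\nu\ge\nu_0$, then (10) is at least $\frac12+\rho/\pi$. This expression is affine in $\nu$ and is at least $\beta\nu$ at both $\nu=\nu_0$ and $\nu=1$. It is therefore at least $\beta\nu$ in between.

If $\nu<\nu_0$, then $\rho<0$ and $\arcsin\rho\ge\pi\rho/2$. So (10) is at least
$$\frac12+\frac\rho2\ge\frac12+\frac{\nu-\nu_0}{2\nu_0}=\frac\nu{2\nu_0}\ge\beta\nu.\qquad\square$$

The second realization is good when $\gamma_{ij}$ is small, and it depends only on $x$. Put $\lambda=13/9$.

**Lemma 7** *There is a realization $X$ of $x$ such that, on every edge,*
$$\Delta_{ij}(X)\ge\Bigl(\frac{25}{36}-\lambda\gamma_{ij}\Bigr)p_i.$$

*Proof* Let $h_i=o_i/6$ and $r_i=\max\{1/6,p_i\}$. Note that $h_i\le1/6$ and $h_i/p_i=(1+o_i)/6$. Define
$$J_i=\Bigl[h_i,\ h_i+\frac{p_i-h_i}{r_i}\Bigr]\quad\text{if }\sigma_i=1,$$
and let $J_i$ be the reflection of this interval about $\frac12$ if $\sigma_i=0$. Since $r_i\ge p_i$, the displayed right endpoint is at most $h_i+1-h_i/p_i=5/6$. Thus $J_i\subseteq[h_i,1-h_i]$.

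Draw one $\xi$ uniformly from $[0,1]$, and define each $X_i$ as follows.

- If $\xi<h_i$, set $X_i=0$. If $\xi>1-h_i$, set $X_i=1$.
- If $\xi\in J_i$, use an independent coin to set $X_i=\sigma_i$ with probability $r_i$, and $X_i=1-\sigma_i$ otherwise.
- In all remaining cases, set $X_i=1-\sigma_i$.

Then $\Pr(X_i=\sigma_i)=h_i+r_i|J_i|=p_i$, so $X$ is a realization of $x$.

Fix an edge. The construction is invariant under replacing $\xi$, all $\sigma_i$ and all $X_i$ by their complements, so we may assume $\sigma_i=1$. Let $A$ be the event that $\xi\in J_i$ and $X_i=1$, and put
$$\mu_0=\frac{\Pr(A)}{p_i}=\frac{5-o_i}6,\qquad\mu=\frac{\Pr(A,\ \xi<h_j)}{p_i}=\min\Bigl\{\mu_0,\ \frac{r_i(h_j-h_i)}{p_i}\Bigr\}.$$
With $s=\sqrt{o_i/o_j}$, we claim that
$$\mu+\lambda s\ge\frac{25}{36}.\tag{11}$$
If $\mu=\mu_0$, this holds because $o_i\le s$. Otherwise, $r_i\ge1/6$ and $p_i\le o_i$ give $\mu\ge(s^{-2}-1)/36$. The arithmetic–geometric mean inequality then yields
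$$36(\mu+\lambda s)\ge s^{-2}+26s+26s-1\ge3\cdot26^{2/3}-1>25.$$

Since $\xi<h_j$ forces $X_j=0$, (9) gives $\Delta_{ij}(X)\ge p_i\mu$. If $\sigma_j=0$, then $\gamma_{ij}=s$ and (11) completes the proof.

Suppose now that $\sigma_j=1$, so that $\gamma_{ij}=so_j\ge o_i$. On the rest of $A$ we have $h_j\le\xi\le5/6\le1-h_j$. There $X_j=0$ with conditional probability at least $1-r_j$. Therefore
$$\frac{\Delta_{ij}(X)}{p_i}\ge\mu+(1-r_j)(\mu_0-\mu)=(1-r_j)\mu_0+r_j\mu.$$
If $r_j=1/6$, this is at least $(25-5o_i)/36\ge25/36-\lambda\gamma_{ij}$. If $r_j=p_j>1/6$, the identity $o_j=p_j+p_jo_j$ gives $\gamma_{ij}=p_js+p_j\gamma_{ij}\ge p_js+o_i/6$. Hence, by (11),
$$\frac{\Delta_{ij}(X)}{p_i}+\lambda\gamma_{ij}\ge\frac56(1-p_j)+p_j(\mu+\lambda s)+\frac{(\lambda-1)o_i}6\ge\frac{25}{36}.\qquad\square$$

#### 3.2.2 A ratio below two

**Theorem 8** *For every graph $G$, every $b$ of the form (1) with $a\ge0$, and every $x\in H$,*
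$$\operatorname{gap}_{\mathrm{SDP}(G)}[b](x)\le K^*\operatorname{chgap}[b](x),\qquad K^*=\frac{36+52\pi}{25+26\pi}<1.869.$$

*Proof* Since (2) gives $D_b\ge0$ on $\mathrm{SDP}(G)$, and the value $0$ is attained, the gap equals $D_b(x,y)$ for some $(x,y)\in\mathrm{SDP}(G)$. Let $X^1$ and $X^2$ be the realizations of Lemmas 6 and 7. Because $\Delta_{ij}(X^2)\ge0$ and $0\le\Delta_{ij}(x,y)\le p_i$,
$$\Delta_{ij}(X^2)\ge\frac{\Delta_{ij}(X^2)}{p_i}\,\Delta_{ij}(x,y)\ge\Bigl(\frac{25}{36}-\lambda\gamma_{ij}\Bigr)\Delta_{ij}(x,y).$$

Let $X$ equal $X^1$ with probability $\pi\lambda/(1+\pi\lambda)$, and $X^2$ otherwise. The terms in $\gamma_{ij}$ cancel, and on every edge
$$\Delta_{ij}(X)\ge\frac{\pi\lambda/2+25/36}{1+\pi\lambda}\,\Delta_{ij}(x,y)=\frac{\Delta_{ij}(x,y)}{K^*}.$$
Multiply by $a_{ij}$, sum over the edges, and apply Lemma 1. □

Since $\kappa_{15}=15/8>K^*$, Theorem 8 improves (3) for every $\chi\ge15$. By Theorem 7, no linear relaxation for $T_{15,n}$ of polynomial size matches it.

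## 4 Concluding remarks

For bilinear functions with positive coefficients, the room for improvement in (3) depends on the coloring number. The table lists the infimum of the constant ratios that can be guaranteed. The first two columns concern relaxations that depend only on the graph, and the last assumes $\mathrm P\ne\mathrm{NP}$.

| Coloring number | Linear, polynomial size | Semidefinite, polynomial size | Any polynomial-time method |
|---|---|---|---|
| $\chi=3,4$ | $3/2$ | $3/2$ | $3/2$ |
| $5\le\chi\le14$ | $\kappa_\chi$ | in $[3/2,\kappa_\chi]$ | in $[3/2,\kappa_\chi]$ |
| $\chi\ge15$ | $\kappa_\chi$ | in $[3/2,1.869]$ | in $[3/2,1.869]$ |

These are worst-case statements, and they do not rule out large gains on particular instances. They do show that testing a relaxation only at half-integral points, which suffices for the McCormick relaxation, can substantially overstate its strength.

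Two questions remain open. We do not know the least $\chi$ for which a tractable relaxation improves $\kappa_\chi$; if $\mathrm P\ne\mathrm{NP}$, it lies between $5$ and $15$. We also do not know the exact ratio of $\mathrm{SDP}(G)$ over all graphs, and the constants in Lemma 7 were chosen to keep the proof short.

## 5 Appendix

### 5.1 Proof of Lemma 4

Write $R=\Pi(\mathcal S^M_+\cap\mathcal A)$, where $\Pi$ is linear and $\mathcal A$ is an affine space. Passing to the smallest face of $\mathcal S^M_+$ that contains the slice does not increase $M$, so we may assume that $\mathcal A$ contains a positive definite matrix. By semidefinite duality there are $A_i\succeq0$ and $\alpha_i\ge0$ with $L_i(\Pi(B))=\operatorname{Tr}(A_iB)+\alpha_i$ for all $B\in\mathcal A$. Choose $B_j$ in the slice with $\Pi(B_j)=y^j$. The block diagonal matrices $A_i\oplus\alpha_i$ and $B_j\oplus1$ give the factorization. □

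### 5.2 Proof of Lemma 5

Describe a cut of $F^\chi$ by vectors $f_u\in\{\pm1\}^\chi$, and let $S_u$ be the sum of the entries of $f_u$. Writing $\mathbb E$ for the weighted average over the edges $uv$ of $F$, the cut has weight
$$\frac12-\frac{\mathbb E[S_uS_v-\langle f_u,f_v\rangle]}{2\chi(\chi-1)}.\tag{12}$$
Let $T_u=S_u$ if $\chi$ is even, and $T_u=S_u-\operatorname{sign}S_u$ if $\chi$ is odd. We claim that
$$S_uS_v-\langle f_u,f_v\rangle\ge T_uT_v-2\lfloor\chi/2\rfloor.\tag{13}$$

For even $\chi$ this is $\langle f_u,f_v\rangle\le\chi$. For odd $\chi$, assume $S_u\ge S_v$. The two vectors differ in at least $(S_u-S_v)/2$ places, so $\langle f_u,f_v\rangle\le\chi-(S_u-S_v)$. The left side of (13) is thus at least $(S_u-1)(S_v+1)-(\chi-1)$. Both sums are odd. The product $(S_u-1)(S_v+1)$ equals $T_uT_v$ if their signs differ. It exceeds $T_uT_v$ by $2(S_u-1)\ge0$ if both are positive, and by $-2(S_v+1)\ge0$ if both are negative. This proves (13).

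Now give the vertices of $F$ independent random signs with means $T_u/\chi$. The resulting cut has expected weight $\frac12-\mathbb E[T_uT_v]/(2\chi^2)$, so $\mathbb E[T_uT_v]\ge-2\eta\chi^2$. Hence (12) is at most
$$\frac12+\frac{\lfloor\chi/2\rfloor}{\chi(\chi-1)}+\frac{\eta\chi}{\chi-1}\le\frac1{\kappa_\chi}+2\eta.\qquad\square$$
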